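# Critical Spectral Statistics of Multiparametric Ensembles of Complex Matrices: When One Complexity Parameter Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansari and Shukla proposed that non-Hermitian ensembles with different variances leave the Poisson regime along a common path, labelled by one complexity parameter. We examine this for matrices $\mathrm{diag}(d)+X$ in the critical window, where the total variance in a row of $X$ is of order $1/\log N$. The $d_k$ are i.i.d. with a regular planar density. The pairs $(X_{kl},X_{lk})$ are independent and phase invariant, obey an eighth moment bound, and need not be Gaussian.

We show that deleting the non-resonant sites is equivalent to an explicit flow of the variances, as long as the evolved variances stay small. Suppose further that the variance profile is mixing, and that transposed entries are either equal or uniformly less than fully correlated. Then the local eigenvalue process converges. Its limit depends only on the symmetry, on one number fixed by the Perron root of the profile, and on the distribution $\nu$ of the product of its two Perron vectors. Within each symmetry class, all such ensembles with constant row and column sums therefore share a single one-parameter family. An explicit small-spacing law shows that different $\nu$ give different paths near the Poisson end.

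## I. Introduction

A random matrix model of an open system usually has a different variance for each matrix element. Its spectral statistics could in principle depend on all of these $N^2$ numbers. Building on [2], Ansari and Shukla [1,3] proposed that the dependence is through a single complexity parameter. Ensembles with the same global constraints would then follow one path from Poisson to Ginibre statistics, and even the intermediate statistics would be universal. They also asked whether this extends to non-Gaussian entries. Their diffusion equation for the eigenvalues is derived by taking the eigenvector matrices to be unitary, so it does not establish the proposal for these non-normal ensembles.

Earlier work on the intermediate regime concerns individual ensembles. For equal off-diagonal variances (the Brownian, or Rosenzweig–Porter, ensemble), De Tomasi and Khaymovich [4] located the localization transition on the scale of powers of $N$ by a cavity calculation. The logarithmic sum that governs our window already appears there. Fyodorov [5] computed the mean density of that model, and [6] treats its Hermitization. Han [7] obtained a crossover family for a periodic Gaussian block band model. For general profiles with small entries, Han and Song [8] determined the global density. None of these results compares the intermediate local statistics of different variance profiles, which is what the proposal is about.

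Here we make that comparison for weak off-diagonal coupling, under the assumptions of section II. For mixing profiles the proposal holds after two corrections.

* The complexity parameter is a function of the Perron root of the variance matrix, and not of the logarithmic average used in [1].
* The global constraints must include a probability distribution built from the Perron vectors. It can change when only the boundary conditions are changed.

We do not treat the approach to Ginibre statistics beyond the critical window.

The argument has four steps: (i) order the sites by their distance from resonance; (ii) delete the last site and compensate by increasing the remaining variances; (iii) show that the errors are summable, uniformly in $N$; (iv) solve the resulting flow. Step (iii) uses Lindeberg's replacement method. Its combination with coarse graining in a logarithmic window follows an idea of Caravenna, Sun and Zygouras [9] for directed polymers. Determinants are expanded in cycles as in [8,10].

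The paper is organized as follows. Section II defines the flow and states the general limit theorem. Section III identifies the complexity parameter and the constants of the evolution. Section IV applies the results to the three variance shapes of [1], and section V concludes. The longer proofs are in the appendices.

## II. Evolution in the ensemble space

### A. The ensembles

Let $H=\mathrm{diag}(d_1,\dots,d_N)+X$ and $S_{kl}=E|X_{kl}|^2$. We assume throughout:

**(i)** The $d_k$ are i.i.d., independent of $X$, with a fixed bounded density $\rho$ on $\mathbb C$. We fix a point $z_0$ at which $\rho$ is positive and Hölder continuous.

**(ii)** The pairs $(X_{kl},X_{lk})$, $k\le l$, are independent. Each is *phase invariant*: its law is unchanged when both entries are multiplied by the same $e^{i\varphi}$. Also $E|X_{kl}|^8\le BS_{kl}^4$ with $B$ fixed.

In the notation of [1], the Gaussian pairs with $y_{kl;1}=y_{kl;2}$ and $x_{kl;1}=x_{kl;2}$ satisfy (ii). Real entries and Hermitian-type correlations do not.

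We study the eigenvalues of the unfolded matrix
$$\mathcal H=\sqrt{\pi\rho(z_0)N}\,(H-z_0).$$
Convergence of point processes always means convergence in law for the vague topology. Let $a_1,a_2,\dots$ be the numbers $\sqrt{\pi\rho(z_0)N}(d_k-z_0)$ in order of increasing modulus. For fixed $n$, $(a_1,\dots,a_n)$ converges in total variation to the first $n$ points of a Poisson process of intensity $1/\pi$.

With $Q=\pi\rho(z_0)|d_1-z_0|^2$, put
$$\ell_N=\log N+\lim_{\epsilon\to0}\big[E(Q^{-1};Q>\epsilon)+\log\epsilon\big].$$
The limit exists by Hölder continuity. The unfolded covariances are
$$\tau_{kl}=\pi\rho(z_0)N\,S_{kl},\qquad \omega_{kl}=\pi\rho(z_0)N\,EX_{kl}\overline{X_{lk}}\quad(k\ne l\text{ for }\omega).$$
The entry $\omega_{kk}$ may be chosen freely in $[0,\tau_{kk}]$.

### B. Evolution of the variances

For an $N\times N$ matrix $T$ define
$$\mathcal R_sT=\sum_{m\ge1}(s/N)^{m-1}T^m .\tag{1}$$
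This solves $\partial_sT=T^2/N$, so $\mathcal R_s\mathcal R_{s'}=\mathcal R_{s+s'}$. If $T$ has nonnegative entries, those of $\mathcal R_sT$ are increasing and convex in $s$. Cauchy–Schwarz gives
$$|(\omega^m)_{kl}|^2\le(\tau^m)_{kl}(\tau^m)_{lk},\tag{2}$$
so the series for $\omega$ converges whenever that for $\tau$ does. Set
$$\Gamma(\kappa)=\mathcal R_{\ell_N-\kappa}\tau,\qquad\Omega(\kappa)=\mathcal R_{\ell_N-\kappa}\omega .$$
Our condition that the ensemble lies in or below the critical window is
$$\lim_{\kappa\to\infty}\ \limsup_{N\to\infty}\ \max_{k,l}\Gamma_{kl}(\kappa)=0.\tag{3}$$

Restrict $\Gamma(\log n)$ and $\Omega(\log n)$ to $n$ distinct, uniformly chosen indices. Suppose that, for every large $n$, this pair of $n\times n$ arrays converges in law to some $(\Gamma^{(n)},\Omega^{(n)})$. Under (3) this always holds along a subsequence. Define
$$M_n=\mathrm{diag}(a_1,\dots,a_n)+W .$$
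Here the $a_j$ are the Poisson points and $W$ is independent of them. Given the arrays, $W$ has independent phase-invariant Gaussian pairs with
$$E|W_{ij}|^2=\Gamma^{(n)}_{ij},\quad EW_{ij}\overline{W_{ji}}=\Omega^{(n)}_{ij}\quad(i\ne j),\qquad E|W_{ii}|^2=\Gamma^{(n)}_{ii}+\Omega^{(n)}_{ii}.$$

**Theorem 1.** *Assume (i), (ii), (3) and the convergence of the sampled arrays. Then the eigenvalue processes of $\mathcal H$ as $N\to\infty$ and of $M_n$ as $n\to\infty$ both converge, and their limits coincide.*

The proof is in appendices A–C. No symmetry, smoothness or lower bound is imposed on the variances.

## III. Complexity parameter and constants of the evolution

### A. The common path

Call the profile *mixing* if there are $\lambda=\lambda_N>0$ and nonnegative vectors $u,v$, with uniformly bounded entries and $\sum_ku_kv_k=N$, such that
$$\max_{k,l}\sum_{m\ge1}\big|N\,(S^m)_{kl}/\lambda^m-u_kv_l\big|=o(\log N).\tag{4}$$
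Then $\lambda$ is the Perron root of $S$, and $u,v$ are its Perron vectors.

For example, suppose that $NS/\lambda$ is entrywise bounded above, and that $NS^{m_0}/\lambda^{m_0}$ is entrywise bounded below by a positive constant for a fixed $m_0$. Then $u$ and $v$ can be taken of order one. Doeblin's theorem for the chain $S_{kl}u_l/(\lambda u_k)$ shows that the sum in (4) is $O(1)$. This covers all profiles with comparable variances.

The complexity parameter is
$$\theta_N=\ell_N-\frac1{\pi\rho(z_0)\lambda}.\tag{5}$$
We consider two symmetry classes.

* *Unconstrained:* $|\omega_{kl}|\le q\sqrt{\tau_{kl}\tau_{lk}}$ for $k\ne l$, with a fixed $q<1$. Let $G$ have i.i.d. standard complex Gaussian entries.
* *Symmetric:* $X=X^T$. Replace $G$ by $(G+G^T)/\sqrt2$.

**Theorem 2.** *Assume (i), (ii), (4) and one of the two symmetry classes. Suppose that $\theta_N\to\theta\in\mathbb R$ and that the empirical law of the numbers $u_kv_k$ tends to $\nu$. Then the eigenvalue process of $\mathcal H$ converges to a law $\mathcal P_{\theta,\nu}$ that depends only on $\theta$, $\nu$ and the class. It is the limit as $n\to\infty$ of the eigenvalue process of*
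$$\mathrm{diag}(a_1,\dots,a_n)+\frac{\mathrm{diag}(\sqrt{w_1},\dots,\sqrt{w_n})\,G}{\sqrt{\log n-\theta}},\tag{6}$$
*where the $w_j$ are i.i.d. with law $\nu$, and $a,w,G$ are independent. If instead $\theta_N\to-\infty$, the limit is Poisson.*

*Proof.* Put $t=\pi\rho(z_0)\lambda=O(1/\log N)$ and $s=\ell_N-\kappa$. For $\kappa>\theta_N$ we have $st<1$. The $m$-th term of $\Gamma(\kappa)$ is $t(st)^{m-1}NS^m/\lambda^m$. Hence (4) gives, uniformly in $k,l$,
$$\Gamma_{kl}(\kappa)=\frac{u_kv_l}{\kappa-\theta_N}+o(1),$$
and (3) follows.

In the symmetric class take $\omega=\tau$, so that $\Omega=\Gamma$. In the unconstrained class take $\omega_{kk}=0$. Then (2) gains a factor $q^{2m}$. The terms of $\Gamma$ are $o(1)$ uniformly in $m$, so $\Omega\to0$.

Now apply Theorem 1 along any subsequence on which the empirical law of $(u_k,v_k)$ converges. The principal minors of $(\sqrt{u_i}\,G_{ij}\sqrt{v_j})$ involve only the products $u_iv_i$. Thus $M_n$ has the same characteristic polynomial in law as (6), whatever the subsequence. If $\theta_N\to-\infty$, then $W=0$. ∎

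If the row and column sums of $S$ are constant, then $\nu=\delta_1$. In each class, all mixing ensembles of this kind therefore follow the same path, whatever their variance shape and entry distribution. Every compactly supported $\nu$ on $[0,\infty)$ with mean one occurs, as one sees from $S_{kl}\propto\sqrt{w_kw_l}$.

### B. Different constants give different paths

Multiplying all variances by a common factor changes $\theta$ and preserves $\nu$. So $\nu$ is a constant of the evolution. The next result shows that it cannot be absorbed by redefining $\theta$. Put
$$\phi(x)=\frac1{2\pi}\mathrm{Area}\{\zeta\in\mathbb C:|\zeta^2+x|\le1\},\qquad Z=4\sqrt{w_1w_2}\,|G_{12}G_{21}| .$$

**Theorem 3.** *Fix $\nu$ and the class. Let $\Delta$ be the smallest distance between two points of $\mathcal P_{\theta,\nu}$ in the unit disc, with $\Delta=\infty$ if there are fewer than two. As $\theta\to-\infty$ and $y\downarrow0$, at any relative rate,*
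$$P(\Delta^2\le y)=y\,E\,\phi\!\left(\frac{Z}{|\theta|y}\right)+o\!\left(y+\frac1{|\theta|}\right).\tag{7}$$
*If two families have the same class and different $\nu$, or the same $\nu$ and different classes, there is a $\theta_0$ such that no member of the first with $\theta\le\theta_0$ equals a member of the second with $\theta'\le\theta_0$.*

The proof is in appendix D. For a Poisson process the leading term would be $y\phi(0)=y/2$, so (7) describes the onset of level repulsion.

## IV. Three variance shapes

Take independent complex Gaussian entries, $E|d_k|^2=2$ as in [1], and $z_0=0$. Then $\ell_N=\log N-\gamma_E$, with $\gamma_E$ Euler's constant.

*(a) Brownian ensemble.* Here $S_{kl}=2(1+N/b)^{-2}$ for $k\ne l$. Thus $\nu=\delta_1$ and
$$\theta_N=\log N-\gamma_E-\frac{(1+N/b)^2}{N-1}.$$
The window lies at $b\sim\sqrt{N/\log N}$.

*(b) Power-law and exponential shapes.* Let $S_{kl}$ be proportional to $(1+r^2/b^2)^{-2}$ or to $e^{-r^2/b^2}$, where $r$ is the distance between $k$ and $l$. Take $b/N$ fixed, and tune the amplitude so that $\theta_N\to\theta$. (In [1] the amplitude is of order one, which is outside our window.)

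* On a ring the row and column sums are constant. Both shapes then have exactly the limiting statistics of the Brownian ensemble at the same $\theta$.
* With open ends, $r=|k-l|$, the Perron vector converges to the positive eigenfunction of an integral operator on $[0,1]$. Its row integrals are not constant, so $\nu\ne\delta_1$. By Theorem 3 the path is different.

A dependence of critical statistics on boundary conditions was observed numerically for the Hermitian Anderson model in [11].

*(c) Narrower bands.* Periodize the exponential shape, and let $b$ be at least of order $N/\sqrt{\log N}$. By Poisson summation, the eigenvalues of $S/\lambda$ lie in $(0,e^{-cb^2p^2/N^2}]$ for $|p|\le N/2$. The sum in (4) is therefore $O(N^2/b^2)$, and the Brownian path persists whenever $b\gg N/\sqrt{\log N}$. If instead $\pi^2b^2\log N/N^2\to D\in(0,\infty)$, dominated convergence gives
$$\Gamma_{kl}(\kappa)=\sum_{p\in\mathbb Z}\frac{e^{2\pi ip(k-l)/N}}{\kappa-\theta+Dp^2}+o(1).$$
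Theorem 1 still yields a limit, but its kernel is no longer of rank one.

## V. Conclusion

In the critical window, the evolution in ensemble space that preserves the local statistics is the flow (1).For mixing profiles in the two symmetry classes considered, this flow retains only the parameter (5) and the distribution $\nu$. The universality proposed in [1] thus holds on each set of ensembles with fixed symmetry and fixed $\nu$, including non-Gaussian ones. Within a symmetry class, it fails between different $\nu$.

Several questions are not settled here: the Ginibre limit $\theta\to+\infty$, the separation of the paths at every finite $\theta$, Hermitian-type correlations, and profiles too sparse to satisfy (3).

## Appendix A: Moments of the determinant

**Lemma.** *Let $T$ have nonnegative entries. Let $W$ have independent phase-invariant pairs, with $E|W_{kl}|^2\le T_{kl}$ for $k\ne l$ and $E|W_{kl}|^8\le B_1T_{kl}^4$ for all $k,l$.*

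*Take $N$ pairs of numbers $(\alpha_j,\xi_j)$ with $|\alpha_j|\le1$ and $\sum|\xi_j|^2\le c$, such that the $j$-th largest $|\xi|^2$ is at most $B_1/j$. Arrange the pairs in uniformly random order, independently of $W$, to form diagonal matrices $\alpha,\xi$. Put $f=\det(\alpha+\xi W)$.*

*There are $\gamma_0,C>0$, depending only on $B_1$, such that if all entries of $\mathcal R_cT$ are at most $\gamma\le\gamma_0$, then*
$$E|f|^4\le2e^{C\gamma c},\qquad E\sum_{k,l}\Big|\frac{\partial f}{\partial W_{kl}}\Big|^2\le(c+c^2)e^{C\gamma c}.$$

*Proof.* Expand over permutations $\sigma$ of subsets $A$:
$$f=\sum_{A,\sigma}\mathrm{sgn}(\sigma)\prod_{k\notin A}\alpha_k\prod_{k\in A}\xi_kW_{k\sigma(k)}.$$
A term of $f^2$ is indexed by $(\sigma_1,\sigma_2)$. By phase invariance, terms with different underlying undirected multigraphs are orthogonal. The multigraph determines $D=A_1\cap A_2$ and the number $h$ of cycles of $\sigma_1,\sigma_2$ that avoid $D$. Write $b=|D|$.

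At most $4^h24^b$ terms share a multigraph. Indeed, it suffices to choose a colour and an orientation for each of the $h$ cycles, and the roles of the four half-edges at each vertex of $D$.

A loop or multiple edge either touches $D$ or belongs to one of the $h$ cycles, which then has length at most two. Use Hölder's inequality on these edges, and Cauchy–Schwarz among the terms sharing a multigraph. This gives
$$E_W|f|^4\le\sum_{\sigma_1,\sigma_2}C^{h+b}\prod_{i=1,2}\prod_{k\in A_i}|\xi_k|^2T_{k\sigma_i(k)}.$$

The coordinates of a randomly permuted vector are negatively associated [12]. In particular, a product of nonnegative increasing functions of disjoint sets of coordinates has expectation at most the product of their expectations. So
$$E\prod_{k\in D}|\xi_k|^4\prod_{k\in A_1\triangle A_2}|\xi_k|^2\le\frac{e_b(|\xi|^4)}{\binom Nb}\Big(\frac cN\Big)^{|A_1\triangle A_2|},$$
where $e_b$ is the elementary symmetric polynomial. The product formula for $\sinh$ gives $e_b(|\xi|^4)\le(\pi B_1)^{2b}/(2b+1)!$.

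Each $\sigma_i$ consists of $b$ paths that permute $D$, together with cycles avoiding $D$. After dropping disjointness, the paths contribute at most $b!\,\gamma^b$. The cycles contribute at most
$$\exp\Big(C\sum_{m\ge1}\mathrm{tr}(cT/N)^m\Big)\le e^{C\gamma c}.$$
Summing over $D$,
$$E|f|^4\le e^{2C\gamma c}\sum_{b\ge0}(C'\gamma^2)^b\frac{(b!)^2}{(2b+1)!},$$
and the series is at most $2$ for small $\gamma$.

A term of $\partial f/\partial W_{kl}$ consists of a path from $l$ to $k$ and some cycles. Non-orthogonal terms differ only in the orientations of the cycles. The path contributes at most $c/N$ if $k=l$ and $\gamma(c/N)^2$ otherwise. The cycles are bounded as before, which gives the second estimate. ∎

## Appendix B: Deleting the non-resonant sites

Fix $r\ge1$. Constants may depend on $r,\rho,z_0,B$. Let $n_0=\lceil\sqrt{\log n}\rceil$. Put $q_j(z)=2\sqrt{n_0}$ for $j\le n_0$ and $q_j(z)=a_j-z$ for $j>n_0$, and define
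$$F_N(z)=\frac{\det(\mathcal H-z)}{\prod_{j\le N}q_j(z)},\qquad F^{(n)}(z)=\frac{\det(M_n-z)}{\prod_{j\le n}q_j(z)}.$$

**Proposition.** *Make the assumptions of Theorem 1, and fix $0<\epsilon\le10^{-3}$. There is $\gamma>0$ with the following property. Suppose that $\max\Gamma_{kl}(\kappa_0)\le\gamma$ for all large $N$. Then, for $n\ge n_1(\epsilon,\kappa_0)$ and all large $N$, one can couple $\mathcal H$, $M_n$ and a random scalar $\zeta\ne0$ so that, outside an event of probability $\exp(-(\log n)^{1/5})$, the points $a_1,\dots,a_n$ agree, (9) below holds, and*
$$\sup_{|z|\le r}|F_N/\zeta-F^{(n)}|\le n^{-1/100},\qquad\sup_{|z|\le r}|F^{(n)}|\le n^{2\epsilon}.\tag{8}$$
*Moreover $P(|F^{(n)}(0)|<n^{-1/500})\le600\epsilon$. The numbers $\gamma,n_1$ do not otherwise depend on the variances.*

*Proof.*

**1. The diagonal.** Let $s_m=\sum_{j>m}|a_j|^{-2}$. Consider the event
$$|a_j|^2\ge c_0j\ \ (j\ge n_0),\qquad \big||a_j|^2-j\big|\le j^{3/4}\ \ (n_0\le j\le2n),\qquad|s_n-\ell_N+\log n|\le n^{-1/5}.\tag{9}$$
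For small $c_0$, boundedness of $\rho$ gives $P(|a_j|^2<c_0j)\le2^{-j}$. In the Poisson limit $|a_j|^2$ is a sum of $j$ independent unit exponentials, so the second condition fails with probability $O(e^{-c\sqrt{n_0}})$.

The sum of $|a_j|^{-2}$ over $|a_j|^2>n$ has mean $\ell_N-\log n+o(1)$ and variance $O(1/n)$. Under the second condition it differs from $s_n$ by $O(n^{-1/4})$. By Chebyshev's inequality, (9) therefore fails with probability $O(e^{-c(\log n)^{1/4}})$ for large $N$. On (9),
$$s_{n_0}\le\ell_N-\log n_0+1\le\ell_N-\kappa_0-4.\tag{10}$$

We now condition on values $a_j$ satisfying (9). Their positions $k_1,\dots,k_N$ on the diagonal form a uniform random permutation, independent of $X$.

**2. The intermediate ensembles.** Start from $W^0=\sqrt{\pi\rho(z_0)N}\,X$. Construct $W^s$ by adding independent phase-invariant Gaussian increments, so that its off-diagonal pairs have covariances $(\mathcal R_s\tau,\mathcal R_s\omega)$. This is possible by (2). Let the variance of $W^s_{kk}$ grow at the rate
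$$\frac1N\sum_{l\ne k}E|W^s_{kl}W^s_{lk}|^2=\frac1N\sum_{l\ne k}\big[(\mathcal R_s\tau)_{kl}(\mathcal R_s\tau)_{lk}+|(\mathcal R_s\omega)_{kl}|^2+\chi_{kl}\big].\tag{11}$$
Here $\chi_{kl}=O(\tau_{kl}\tau_{lk})$ is a fourth cumulant of the original pair, and does not depend on $s$. The rate (11) is at most $C\partial_s(\mathcal R_s\tau)_{kk}$.

Define
$$f_m^s(z)=\frac{\det\big[(a_i-z)\delta_{ij}+W^s_{k_ik_j}\big]_{i,j\le m}}{\prod_{j\le m}q_j(z)},\qquad f_m=f_m^{s_m}.$$
In particular $f_N=F_N$.

This is a determinant of the form in the lemma. We have $T=\mathcal R_s\tau$, with $(\alpha_j,\xi_j)=((a_j-z)/q_j,1/q_j)$ for $j\le m$ and $(\alpha_j,\xi_j)=(1,0)$ for $j>m$. For $|z|\le3r$, (9) gives $|\alpha_j|\le1$, $|\xi_j|^2\le C/j$ and
$$\sum_j|\xi_j|^2\le\min(s_{n_0}-s_m+2,\ C\log m).$$
By (10) and the semigroup property, the lemma applies for $s\le s_m+1$, even if one $\xi_j$ is replaced by $1$.

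Let $\|\cdot\|$ be the supremum norm on $|z|\le2r$, and $\|\cdot\|_4$ its $L^4$ norm. Take $\gamma$ small and then $n_1$ large. The lemma and the mean value inequality give, for $m\ge n$,
$$\|f\|_4\le m^\epsilon,\qquad E\sum_{k,l}\|\partial f/\partial W_{kl}\|^2\le m^{2\epsilon}\tag{12}$$
for all these determinants $f$.

**3. One deletion.** Fix $m>n$. Put $\mu=|a_m|^{-2}$ and $f'=f_{m-1}^{s_m}$, and abbreviate $W_{ij}=W^{s_m}_{k_ik_j}$. Let $\mathcal F$ be generated by $k_1,\dots,k_{m-1}$ and $(W_{ij})_{i,j<m}$. Write $C_0=f'$ and $C_{ij}=\partial f'/\partial W_{ij}$. Expansion along the last row and column gives
$$f_m=f'+\frac{h}{a_m-z},\qquad h=W_{mm}C_0-\sum_{i,j<m}W_{im}W_{mj}C_{ij}.$$
The sum $f'+h$ is the determinant with $\xi_m=1$, so $\|h\|_4\le2m^\epsilon$. Consequently $f_m$ has the form
$$f'+\Delta_1+\Delta_2,\qquad\Delta_1=\sum_\iota\eta_\iota C_\iota,\qquad\|\Delta_1\|_4\le Cm^\epsilon\mu^{1/2},\quad\|\Delta_2\|_4\le Cm^\epsilon\mu.\tag{13}$$
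Here $\eta_0=W_{mm}/a_m$ and $\eta_{ij}=-W_{im}W_{mj}/a_m$. Both increments are centred given $\mathcal F$.

For comparison, let $Y$ be the Gaussian increment $W^{s_m+\mu}-W^{s_m}$. Adding it to the matrix turns $f'$ into $f_{m-1}$. Let $g_m$ be an independent phase-invariant Gaussian with variance $\mu N^{-1}\sum_kE|W^{s_m}_{kk}|^2\le C\gamma\mu$. We claim that $e^{g_m}f_{m-1}$ also has the form (13), with $\eta_0=g_m$ and $\eta_{ij}=Y_{k_ik_j}$.

To see this, multiply $g_m$ and $Y$ by a complex parameter $\beta$. On the circle $|\beta|=\mu^{-1/2}$, convexity of $\mathcal R_s\tau$ shows that the lemma applies with $T=\mathcal R_{s_m+1}\tau$. By Cauchy's estimate, the coefficient of $\beta^j$ has norm at most $Cm^\epsilon\mu^{j/2}$. By phase invariance it is conditionally centred for $j\ge1$. This proves the claim.

In both cases $E[\eta_\iota\eta_{\iota'}\mid\mathcal F]=0$. The only covariances that can be nonzero are the variances and $E[\eta_{ij}\overline{\eta_{ji}}\mid\mathcal F]$. For $f_m$ these equal $\mu$ times the averages, over $l\notin\{k_1,\dots,k_{m-1}\}$, of
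$$E|W^s_{ll}|^2,\qquad(\mathcal R_s\tau)_{k_il}(\mathcal R_s\tau)_{lk_j},\qquad(\mathcal R_s\omega)_{k_il}(\mathcal R_s\omega)_{lk_j},\qquad E|W^s_{k_il}W^s_{lk_i}|^2,$$
where $s=s_m$ and $i\ne j$. By (1) and (11), the covariances for $e^{g_m}f_{m-1}$ equal $\mu$ times the averages over all $l$, up to $O(\mu^2+\mu/N)$.

These are $O(N^2)$ bounded functions of $l$. Hoeffding's inequality for sampling without replacement [13] shows that, outside an $\mathcal F$-measurable event of probability $N^{-3}$, corresponding averages all differ by at most
$$\delta_m=C\sqrt{\frac{\log N}{N-m+1}}.$$

Let $0\le\Psi\le1$ be a functional whose real derivatives of orders $j=1,2,3$ are bounded by $L^j$, with $L\ge1$. Expand it around $f'$ in both cases. The linear terms vanish in expectation. The terms quadratic in $\Delta_1$ differ by at most
$$CL^2(\mu^2+\mu\delta_m)\sum_\iota\|C_\iota\|^2,$$
because each row of the covariance matrix has at most two nonzero entries. The other terms are bounded by (13). With (12) we obtain
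$$|E\Psi(f_m)-E\Psi(e^{g_m}f_{m-1})|\le CL^3m^{3\epsilon}\big(m^{-3/2}+\delta_m/m\big)+N^{-3}.\tag{14}$$

**4. A block of deletions.** Let $n\le p<N$ and $p'=\min(p^2,N)$. Put $\zeta_p=\exp\sum_{p<m\le p'}g_m$. The exponent has variance at most $C\gamma\log p$. For small $\gamma$, therefore, $E|\zeta_p|^{\pm3}\le p^\epsilon$, and the same holds for partial products.

Apply (14) to $\Psi(\zeta\,\cdot)$, where $\zeta$ is the independent factor accumulated so far, and sum over $m$. Since $\sum_m\delta_m/m\le CN^{-1/2}\log^{3/2}N$, this gives
$$|E\Psi(f_{p'})-E\Psi(\zeta_pf_p)|\le L^3p^{-1/3}.\tag{15}$$

Consider the first $d=\lceil\log_2p\rceil$ Taylor coefficients in the variable $z/(2r)$, with the maximum norm. Given a Borel set in $\mathbb C^d$, mollify the indicator of its $p^{-1/20}$-neighbourhood on the same scale. This produces a functional with $L\le Cdp^{1/20}$. By (15), the two coefficient vectors are within Prokhorov distance $Cp^{-1/20}$.

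Strassen's theorem [14] turns a Prokhorov bound into a coupling with that error and that failure probability. On $|z|\le r$ the remaining coefficients contribute at most $2^{1-d}(\|f_{p'}\|+\|\zeta_pf_p\|)$. We thus obtain a coupling with
$$\sup_{|z|\le r}|f_{p'}-\zeta_pf_p|\le Cp^{-1/20},\qquad|\zeta_p|\ge p^{-1/100},$$
outside an event of probability $Cp^{-1/50}$.

**5. All deletions.** Glue these couplings along $p=n,n^2,n^4,\dots$, and let $\zeta$ be the product of all the $\zeta_p$. Outside the exceptional events, the product up to scale $p$ has modulus at least $p^{-2/100}$. Telescoping gives
$$\sup_{|z|\le r}|F_N/\zeta-f_n|\le C\sum_pp^{-3/100}\le Cn^{-3/100},$$
with failure probability $Cn^{-1/50}$.

Next replace $s_n$ by $s=\ell_N-\log n$. By (9) and the Cauchy estimate of step 3, this changes $f_n$ by at most $Cn^{\epsilon-1/10}$ in $\|\cdot\|_4$.

Finally let $N\to\infty$ with $n$ fixed. Condition (3), applied to the first two terms of (1), gives $\max\tau_{kl}\to0$ and $(\ell_N/N)\max(\tau^2)_{kk}\to0$. Hence the original entries and the cumulants in (11) disappear. The $n\times n$ block of $W^s$ converges in law to the matrix $W$ of section II. Together with (12), this proves (8).

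**6. The lower bound.** Averaging over the overall phase of $W^s$ and using subharmonicity gives
$$E\log|f_n^s(0)|\ge\sum_{j\le n_0}\log\frac{|a_j|}{2\sqrt{n_0}}.$$
With probability $1-o(1)$ we have $|a_1|\ge1/n_0$, and the right side is then $-o(\log n)$. By (12), $E\log_+|f_n^s(0)|\le\epsilon\log n+1$. Therefore $E\log_-|f_n^s(0)|\le(\epsilon+o(1))\log n$. Markov's inequality and $N\to\infty$ give the last assertion. ∎

## Appendix C: Proof of Theorem 1

On $|z|\le r$ define
$$P_N(z)=\frac{\det(\mathcal H-z)}{\det\mathcal H}\prod_{|a_j|>2r}\frac{a_j}{a_j-z},$$
and define $P^{(n)}$ in the same way from $M_n$. The denominators are almost surely nonzero.

In the coupling of the proposition, these functions are $F_N/F_N(0)$ and $F^{(n)}/F^{(n)}(0)$, multiplied by a common factor of modulus at most $2^{n_0}=n^{o(1)}$. Their uniform distance is therefore at most
$$n^{-1/100+2\epsilon+2/500+o(1)}=o(1),$$
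except with probability $600\epsilon+o(1)$.

By (3), $\epsilon$ can be taken arbitrarily small. The Prokhorov distance on the disc algebra thus satisfies
$$\lim_{n\to\infty}\limsup_{N\to\infty}\mathrm{dist}(P_N,P^{(n)})=0.$$
Both sequences of laws are Cauchy, so they converge to a common limit. The limiting function equals $1$ at the origin. Hurwitz's theorem now gives convergence of the zeros in $|z|<r$, and $r$ is arbitrary. ∎

## Appendix D: Proof of Theorem 3

The substitution $\xi=\zeta^2$ gives
$$\phi(x)=\frac1{4\pi}\int_{|\xi+x|\le1}\frac{d^2\xi}{|\xi|}.$$
Thus $\phi$ is continuous, $0<\phi(x)<1/2$ for $x>0$, and $\phi(x)=1/2+O(x)$ near $0$.

**1. Reduction to a finite matrix.** Realize $\mathcal P_{\theta,\nu}$ by a Gaussian ensemble with $S_{kl}\propto\sqrt{w_kw_l}$. Put
$$n=\lceil\exp(\log^6|\theta|)\rceil,\qquad t=(\log n-\theta)^{-1}\sim1/|\theta|.$$
The proposition applies with $r=3$ and $\kappa_0=0$, uniformly as $\theta\to-\infty$. Its exceptional event has probability $O(t^{10})$.

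Every lower bound on $|F^{(n)}|$ used below is at least $t^{Cn_0}\gg n^{-1/100}$. Each application of Rouché's theorem therefore also locates the zeros of $F_N$, for all large $N$.

**2. Isolated sites.** Let $\delta=t^{2/5}$ if $y\ge t^{3/4}$, and $\delta=t^{1/3}$ otherwise. Outside an event of probability $O(\delta^4)=o(t)$, at most one pair of the $a_j$ in $|z|\le4$ is within distance $4\delta$. Expand
$$\frac{\det(M_n-z)}{\prod_j(a_j-z)}=\sum_At^{|A|/2}\det G_A\prod_{j\in A}\frac{\sqrt{w_j}}{a_j-z}.\tag{16}$$

The principal minors $\det G_A$ are orthogonal. In both classes $E|\det G_A|^2\le C^{|A|}|A|!$, by the counting in appendix A. The part of degree $k$ therefore has squared $L^2$ norm at most $(Ct\sum_j|a_j-z|^{-2})^k$. If $|z|\le4$ and $z$ is at distance at least $\delta/2$ from every $a_j$, the sum is at most $4n_0\delta^{-2}+C\log n$.

A Gaussian polynomial of degree $k$ satisfies $\|\cdot\|_{L^p}\le(p-1)^{k/2}\|\cdot\|_{L^2}$ for $p\ge2$ [15]. Combine this with the mean value inequality on polynomially many discs. With probability $1-O(t^{10})$, the function (16) equals $1+o(1)$ uniformly on $|z|\le3$ outside the $\delta$-discs about the $a_j$.

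In $|z|\le2$ there are consequently no zeros outside these discs, and each component of their union contains as many zeros as centres. If $y\ge t^{3/4}$, then $\delta=o(\sqrt y)$. The probability of a spacing at most $\sqrt y$ is then the Poisson value $(1+o(1))y/2$, in agreement with (7).

**3. A close pair.** If $y<t^{3/4}$, only the exceptional pair can produce such a spacing. Relabel it $a_1,a_2$, and let $z_1,z_2$ be the eigenvalues of its $2\times2$ block in (6). With probability $1-O(t^{10})$, Gershgorin's theorem lets us order them so that $|z_i-a_i|\le t^{1/2-o(1)}$.

Multiply (16) by $(a_1-z)(a_2-z)$. The terms with $A\subset\{1,2\}$ sum to $(z_1-z)(z_2-z)$. Within distance $\delta$ of the pair, the estimates of step 2 bound the remaining terms by
$$t^{1/6-o(1)}\big(|a_1-z|+\sqrt t\big)\big(|a_2-z|+\sqrt t\big).$$
On the boundary of the union of the discs of radius $t^{11/20}$ about $z_1,z_2$, this is at most $t^{1/15-o(1)}|z_1-z||z_2-z|$. The two zeros are therefore $z_i+o(\sqrt t)$.

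Let $V$ be the random part of the block. Then
$$(z_1-z_2)^2=(a_1-a_2+V_{11}-V_{22})^2+4t\sqrt{w_1w_2}\,G_{12}G_{21}.$$
Unordered close Poisson pairs in the unit disc have intensity $(1+o(1))\,d^2(a_1-a_2)/(2\pi)$, and the chance of two such pairs is $o(t)$. Integration over $a_1-a_2$ removes the shift $V_{11}-V_{22}$, and gives
$$yE\phi(tZ/y)+o(y+t).$$

The function $x\mapsto xE\phi(Z/x)$ is continuous on $[0,\infty)$ and asymptotic to $x/2$. Changing $\sqrt y$ by $o(\sqrt t)$, or the radius of the disc by $o(1)$, thus costs $o(y+t)$. The estimate holds for both the open and the closed version of the event, so it passes to the limit $N\to\infty$. This proves (7).

**4. Separation of the paths.** Suppose two families agree at parameters $\theta_i,\theta_i'\to-\infty$. After passing to a subsequence, and exchanging the families if necessary, $\theta_i/\theta_i'\to q\in[0,1]$. Taking $y=x/|\theta_i|$ in (7) gives
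$$E\phi(Z/x)=E\phi(qZ'/x)\qquad(x>0).$$
For $0<p<1$,
$$\int_0^\infty\big[\tfrac12-E\phi(Z/x)\big]x^{p-1}dx=C_p\,EZ^p,\qquad0<C_p<\infty.$$
Hence $EZ^p=q^pEZ'^p$, and in particular $q>0$.

If the classes agree, then $Ew^{p/2}=E(qw')^{p/2}$ for $0<p<1$. By analyticity all moments of these bounded variables agree. Since $\nu$ and $\nu'$ have mean one, $q=1$ and $\nu=\nu'$.

If $\nu=\nu'$ and the classes differ, then $|g_1g_2|$ and $|g_1|^2$ would agree in law up to scale, for independent standard complex Gaussians $g_1,g_2$. This is impossible, because the variances of their logarithms differ by a factor of two. ∎
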